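# Sparse Labels Are Worth Exactly as Much as Stale Labels: Optimal Online Conformal Prediction Beyond Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online conformal prediction (OCP) beyond feedback, the learner sees a label only by giving up that round's prediction. Coverage is known to be attainable from a vanishing fraction of the labels. We determine how small the prediction sets can be, on every individual data stream with finitely many labels. As the query budget tends to zero, the optimal set size of valid learners converges to the optimum for learners that receive *every* label, in the limit of long delays. Both limits equal an explicit functional of the stream's *remote past*. For each positive budget, we construct one algorithm whose coverage is within $\tilde O(T^{-1/2})$ of the target against adaptive adversaries. On every fixed stream, it is asymptotically as efficient as every valid finite-horizon method. On every stationary ergodic stream, it is as efficient as any learner at all, including one that knows the law. The budget must be positive: every valid learner whose query rate always vanishes loses a factor equal to the number of labels on some ergodic stream.

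## 1 Introduction

An OCP method outputs prediction sets that contain the true label at a prescribed long-run frequency, with no assumption on the data [1]. Skalse, Pona, Simeone and Paoletti [2] recently showed that this is possible even if no prediction is ever evaluated. Their learner must choose on each round between predicting and querying. Their algorithm, OCPQ, has expected coverage at least $\beta-O(T^{-1/3})$ and queries a $T^{-1/3}$ fraction of the rounds.

Coverage alone needs no labels, since the learner can output every label. Labels are useful because they make the sets smaller. The basic question about this protocol is therefore how much efficiency is lost when feedback is replaced by a few queries. This is left open in [2], as are convergence of the coverage to its target and the case of adaptive adversaries.

The best fixed predictor in hindsight is not an attainable benchmark under a coverage constraint, even with full feedback [3, 4]. We instead compare with the best *valid algorithm* for the stream. Let $\mathsf V_q(z)$ be the resulting optimal set size on a stream $z$ with query budget $q$. Let $\mathsf D_d(z)$ be the optimum when every label arrives for free, $d$ rounds late. Our main result is that, for every stream,

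$$\lim_{q\downarrow 0}\mathsf V_q(z)=\lim_{d\to\infty}\mathsf D_d(z).$$

We give a formula for the common value, and an algorithm that attains $\mathsf V_q(z)$ on all streams simultaneously. Thus an arbitrarily thin sample of the labels recovers everything that the complete record says about the distant future.

### 1.1 Problem Formulation

The label space $\mathcal Y$ has $K\ge2$ elements. We identify each input with a binary encoding, so that $\mathcal X=\{0,1\}^{\mathbb N}$. This covers every standard Borel input space, and the encoding may include the outputs of a black-box classifier. Write $z_t=(x_t,y_t)$. The target coverage is $\beta\in(0,1)$, and $\alpha=1-\beta$.

On round $t$ the learner sees $x_t$. It then either outputs $S_t\subseteq\mathcal Y$ and observes nothing, or queries and observes $y_t$. We put $S_t=\varnothing$ on query rounds, so a query counts as a miscoverage, as in [2]. The coverage, size and query rate are

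$$c_T=\frac1T\sum_{t\le T}\mathbf 1\{y_t\in S_t\},\qquad s_T=\frac1T\sum_{t\le T}|S_t|,\qquad r_T=\frac{\#\text{queries}}T .$$

The inefficiency used in [2] is $s_T/(1-r_T)$.

**Individual streams.** A *block learner* $\mathcal B$ is a randomised learner with a finite horizon $n$ that reads finitely many bits of each input. Let $c^{\mathcal B}(t)$, $s^{\mathcal B}(t)$ and $r^{\mathcal B}(t)$ be its expected coverage, size and query rate on $z_t,\dots,z_{t+n-1}$. It is *$q$-valid* if $c^{\mathcal B}\ge\beta$ and $r^{\mathcal B}\le q$ on every sequence of length $n$. OCPQ, with a long horizon and a slightly raised target, is an example. For $q\in(0,1]$, define

$$\mathsf V_q(z)=\inf_{q\text{-valid }\mathcal B}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}s^{\mathcal B}(t).$$

The inner quantity is the long-run size of $\mathcal B$ when it is restarted every $n$ rounds from a random offset. The horizon is unrestricted, and $\mathcal B$ may be chosen with knowledge of $z$. Some finiteness condition is needed, since otherwise a competitor could store all of $z$.

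A *delay-$d$* learner makes no queries, and on round $t$ it knows the labels up to round $t-d$. Ordinary OCP is the case $d=1$. We define $\mathsf D_d(z)$ like $\mathsf V_q(z)$, using delay-$d$ block learners with expected coverage at least $\beta$ on every sequence.

**Random streams.** For a stationary law $\mu$ and $q\in[0,1]$, let $V_q(\mu)$ be the infimum of $\liminf_T\mathbb E s_T$ over *all* learners such that, under $\mu$,

$$\liminf_T\mathbb E c_T\ge\beta\qquad\text{and}\qquad\limsup_T\mathbb E r_T\le q.$$

These learners may know $\mu$, use unbounded memory and query adaptively. They need not be valid under any other law.

### 1.2 Related Work

**OCP With Limited Feedback.** Besides [2], coverage has been established under intermittent [5] and semi-bandit [6] feedback. Estimating losses from random queries is the idea of label-efficient prediction [7]. These works do not determine the optimal set size.

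**Efficiency in OCP.** Srinivas [4] gives trade-offs between size and mistakes relative to the best fixed interval. Other work combines adversarial validity with good behaviour on i.i.d. data [8, 9]. All of these assume full feedback.

**Universal Prediction.** Our individual-stream benchmark is modelled on finite-state predictability [10]. Universal predictors for ergodic sources are known with full feedback [11], with noisy feedback [12], and with full feedback and a constraint [13]. The last is the closest precedent for Theorem 1(iii), and it also uses Lagrange multipliers. Dual updates against comparators that are feasible on windows appear in [14]. Our algorithm combines these ideas with competitors that choose their own queries.

**Ergodic Theory and Filtering.** Without inputs, the remote past is the Pinsker σ-field, and recovering it from noise is closely related to perfect filtering [15, 16]. Inputs revealed online change the problem, because intersections and joins of σ-fields do not commute [17]. Lemma 3 is a version, with inputs, of the sublinear growth of predictive information [18]. Its use through the chain rule follows entropy arguments for filter stability [19]. We know of no earlier equivalence between sparse and delayed labels that holds stream by stream.

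### 1.3 Contributions

- We give an algorithm whose coverage converges to the target against adaptive adversaries, and whose set size is asymptotically optimal (Theorem 1).
- We show that the remote past survives any identifiable label channel, however weak (Theorem 2).
- We identify the optimal size under sparse queries for stationary laws (Theorem 3), and then for every individual stream (Theorem 4).
- We prove that no learner attains this optimum universally with a vanishing query rate (Theorem 5).

## 2 Online Conformal Prediction With Prices

### 2.1 The Remote Past

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, have a stationary law $\mu$. Put

$$\mathcal G_d=\sigma(X_{\le0},Y_{\le-d}),\qquad \mathcal G=\bigcap_{d\ge1}\mathcal G_d .$$

We call $\mathcal G$ the *remote past*. It contains whatever is determined by the inputs so far together with arbitrarily old labels.

A *rule* is a random vector $u\in[0,1]^{\mathcal Y}$ of inclusion probabilities. For a σ-field $\mathcal H$, let

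$$\mathrm{Opt}_\mu(\mathcal H)=\inf\Big\{\mathbb E\sum_y u_y:\ u\text{ is an }\mathcal H\text{-measurable rule},\ \mathbb E u_{Y_0}\ge\beta\Big\}.$$

By the Neyman–Pearson lemma, an optimal rule thresholds $p_{\mathcal H}=\Pr(Y_0=\cdot\mid\mathcal H)$, with randomised ties.

An individual stream also has stationary laws attached to it. Let $\mathcal L(z)$ be the set of weak limit points of $\frac1T\sum_{t\le T}\delta_{\theta^tz}$, where $\theta$ is the shift and $z$ is extended arbitrarily to the left. This is a nonempty compact set of stationary laws, which records the limiting frequencies of patterns in $z$. Writing $w_\mu$ for the ergodic decomposition of $\mu$, define

$$\mathsf R(z)=\sup_{\mu\in\mathcal L(z)}\int \mathrm{Opt}_\nu(\mathcal G)\,w_\mu(d\nu).$$

### 2.2 The OCPP Algorithm

The algorithm maintains a price $\lambda$ for miscoverage and a price $\kappa$ for queries. It learns the best short policy at the current prices, and adjusts the prices slowly.

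Let $\Pi_n$ be the finite set of deterministic horizon-$n$ learners that read the first $n$ bits of each input. Let $n_j$ be the largest $n$ with $|\Pi_n|\le j$, or $1$ if there is none. Epoch $j$ consists of $j$ blocks of $n_j$ rounds. Put

$$N_j=jn_j,\qquad \epsilon_j=1/\ln(j+2),\qquad \eta_j=\epsilon_j^3 .$$

The *cost* of a policy $\pi$ on a block of epoch $j$ is

$$\ell(\pi)=s(\pi)+\lambda_j(\beta-c(\pi))+\kappa_j(r(\pi)-q),$$

where $s(\pi)$, $c(\pi)$ and $r(\pi)$ are its size, coverage and query rate on that block.

**Algorithm 1 (OCPP).** The inputs are $\beta$ and $q>0$. Set $\lambda_1=\kappa_1=0$. In epoch $j=1,2,\dots$:

1. If $\lambda_j<0$, output $\varnothing$ throughout and set $\hat c_j=0$.
2. Otherwise, if $\alpha\lambda_j+q\kappa_j\ge K$, output $\mathcal Y$ throughout and set $\hat c_j=1$.
3. Otherwise the epoch is *active*. Give each policy in $\Pi_{n_j}$ weight 1. In each block:
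   - Draw $\pi$ in proportion to the weights and run it. Let $S^\pi_t$ be its set on round $t$.
   - On each round, independently with probability $\epsilon_j$, *audit*: query instead of following $\pi$. The policy sees only the labels that it requests itself.
   - If the whole block was audited, multiply the weight of each $\pi'$ by $\exp(-j^{-1/2}\epsilon_j^{-n_j}\ell(\pi'))$.

   At the end, set $\hat c_j=\frac{1-\epsilon_j}{\epsilon_jN_j}\sum_{\text{audited }t}\mathbf 1\{y_t\in S_t^\pi\}$.
4. With $r_{(j)}$ the query rate of the epoch, set
$$\lambda_{j+1}=\lambda_j+\eta_j(\beta-\hat c_j),\qquad \kappa_{j+1}=\max\{0,\ \kappa_j+\eta_j(r_{(j)}-q)\}.$$

## 3 Theoretical Results

The proofs are in Appendix A. We begin with the guarantees of the algorithm. An adaptive adversary may choose $z_t$ using all earlier actions.

**Theorem 1.** *Let $q\in(0,1]$ and $\Lambda=1+K/\min(\alpha,q)$. OCPP has the following properties.*

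*(i) Against every adaptive adversary, for each $T\ge2$ and $\delta\in(0,1)$, we have $r_T\le q+O(\Lambda\ln^4T/\sqrt T)$ surely, and with probability at least $1-\delta$,*
$$|c_T-\beta|=O\!\left(\frac{\Lambda\ln^4T+\ln T\sqrt{\ln(2/\delta)}}{\sqrt T}\right).$$

*(ii) On every fixed stream $z$, $\limsup_T s_T\le\mathsf V_q(z)$ almost surely.*

*(iii) Under every stationary ergodic law $\mu$, $\limsup_T s_T\le V_q(\mu)$ almost surely, and $\mathbb E s_T\to V_q(\mu)$.*

By (iii), neither worst-case validity nor ignorance of the law has an asymptotic cost. It remains to determine these optimal values when labels are scarce.

A *channel* $C(o\mid y)$ has finitely many outputs. It is *identifiable* if its rows are linearly independent. Given the stream, let $O_t\sim C(\cdot\mid Y_t)$ independently over $t$, and put $\mathcal F_d=\sigma(X_{\le0},O_{\le-d})$. Querying at random with rate $q>0$ gives the identifiable *erasure channel*, which reveals $Y_t$ with probability $q$.

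**Theorem 2.** *For every stationary law, every identifiable channel and every $d\ge1$, we have $\mathcal G\subseteq\mathcal F_d$ up to null sets.*

The next result converts between query rates and delays. It uses

$$A_n=H(Y_{1:n}\mid X_{\le n}),\qquad e_n=A_n-n\lim_{m\to\infty}A_m/m .$$

Lemma 3 shows that the limit exists, so $e_n=o(n)$.

**Theorem 3.** *For every stationary $\mu$, every $q\in(0,1]$ and every $n\ge1$,*
$$-\frac K\alpha\,nq\ \le\ V_q(\mu)-\mathrm{Opt}_\mu(\mathcal G_n)\ \le\ \frac K\alpha\left(q+\sqrt{\frac{e_n}{2qn}}\right).$$
*Moreover, $V_0(\mu)=\lim_{q\downarrow0}V_q(\mu)=\mathrm{Opt}_\mu(\mathcal G)$.*

The lower bound covers all query strategies, while the upper bounds use queries that ignore the data. Adaptive querying therefore gives no advantage in the sparse limit.

The same limit governs noisy feedback. Define $V_C(\mu)$ like $V_q(\mu)$, for learners that never query and see $O_t$ after round $t$. Let $q_C=1-\sum_o\min_yC(o\mid y)$.

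**Corollary 1.** *Every identifiable channel has $V_C(\mu)\le\mathrm{Opt}_\mu(\mathcal G)$. Along any sequence of identifiable channels with $q_C\to0$, we have $V_C(\mu)\to\mathrm{Opt}_\mu(\mathcal G)$.*

This includes randomised response as its privacy parameter tends to zero. We now remove all stochastic assumptions.

**Theorem 4 (main theorem).** *For every stream $z$ and every $q\in(0,1]$,*
$$\mathsf V_q(z)=\sup_{\mu\in\mathcal L(z)}\int V_q(\nu)\,w_\mu(d\nu).$$
*Furthermore,*
$$\lim_{q\downarrow0}\mathsf V_q(z)=\lim_{d\to\infty}\mathsf D_d(z)=\mathsf R(z).$$
*In particular, OCPP with any positive budget has $\limsup_Ts_T\le\mathsf R(z)$ almost surely.*

By Theorem 3, a learner that knows the law needs only $o(T)$ labels. One might hope to achieve this universally by letting the budget decay, as in OCPQ. This is impossible, even if the decay depends on the data.

**Theorem 5.** *Suppose that a learner has $\mathbb E r_T\to0$ and $\liminf_T\mathbb E c_T\ge\beta$ under every stationary ergodic law. Then there is a stationary ergodic $\mu$ with $V_0(\mu)=\beta$ under which $\limsup_T\mathbb E s_T\ge K\beta$.*

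This is the largest possible gap. Size is always at least coverage, and size $K\beta$ is attainable without looking at the data.

## 4 Examples

**Feedback can be essential.** Let the inputs be constant. On each round, redraw the label uniformly with probability $\alpha$, and otherwise repeat it. With full feedback, outputting the previous label gives coverage at least $\beta$ with size 1. However, $p_{\mathcal G}$ is uniform, so $V_0=K\beta$.

**Sparse queries can beat every fixed classifier.** Colour the sites of $\mathbb Z^2$ with independent uniform labels. Let $X_t$ be the step of a simple random walk and $Y_t$ the colour of its current site. The label is independent of the inputs, so every fixed classifier and threshold needs size $K\beta$. By recurrence, the current site was visited arbitrarily long ago, and the inputs reveal when. Hence $V_0=\beta$. Random walks in random scenery are also the source of the counterexample in [17].

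**The label space must be restricted.** Let $\mathcal Y=\{0,1\}^{\mathbb N}$, with size given by the uniform probability measure. Let $B_t$ be independent fair bits. For each $t$ and $k\ge1$, independently split $B_t$ into $2^k$ uniform bits with parity $B_t$. Assign these shares to the rounds in $(t-2^{k+1},t-2^k]$. The label $Y_t$ lists $B_t$ and all shares assigned to round $t$.

Any fixed delay still reveals $B_t$, so delayed learners attain size at most $\beta/2$. For a querying learner, $Y_t$ is conditionally uniform unless round $t-1$, or a complete sharing of $B_t$, was queried. A maximal run of $m$ queries creates at most $2m$ such rounds. Thus $\mathbb E c_T\le\mathbb E s_T+2\mathbb E r_T$, and $V_0=\beta$. The equivalence therefore fails for general label spaces.

## 5 Discussion

**Conclusions and Significance.** Sparse queries, long delays and heavy label noise are usually studied as separate problems. In the weak-supervision limit they have the same optimal efficiency, which is set by the remote past. For queries and delays this holds on every individual stream, and a single algorithm attains the optimum while remaining valid against adaptive adversaries.

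**Limitations and Future Work.** The coverage guarantee of OCPP is finite-time, but its efficiency guarantee is asymptotic. Its block length grows very slowly, so it establishes what is attainable and is not a practical method. Efficiency is proved against oblivious adversaries, and on individual streams the competitors are block learners. Fast rates for structured models, such as hidden Markov sources, remain open.

## Appendix A: Proofs

We repeatedly use the following *repair*. Suppose that a learner or rule has expected coverage at least $\beta-\delta$. With probability $\min(1,\delta/\alpha)$, replace it by the one that always outputs $\mathcal Y$. This restores coverage $\beta$, adds no queries, and adds at most $K\delta/\alpha$ to the size. With $\min(\alpha,q)$ in place of $\alpha$, it also reduces a query rate of $q+\delta$ to at most $q$.

### A.1 The OCPP Algorithm

Let $J$ be the number of epochs completed by round $T$, so $J\le\sqrt{2T}$. We have $n_j\to\infty$. Since $|\Pi_n|\ge2^{2^n}$, we also have $n_j=O(\ln\ln j)$ and $\epsilon_j^{-n_j}=j^{o(1)}$. The unfinished epoch has $O(\sqrt T\ln T)$ rounds, which is absorbed in all the bounds below.

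The numbers $a_j=N_j/\eta_j$ are nondecreasing, and $a_J=O(\sqrt T\ln^4T)$. Summation by parts gives, for any real sequence $(h_j)$,

$$\Big|\sum_{j\le J}a_j(h_{j+1}-h_j)\Big|\le2a_J\sup_j|h_j|. \tag{1}$$

**Proof of Theorem 1(i).** Since $0\le\hat c_j\le1/\epsilon_j$, each update changes each price by at most 1. The price $\lambda$ can fall only when $\lambda\ge0$, and can rise only when $\lambda<K/\alpha$. The price $\kappa$ can rise only in active epochs, where $\kappa<K/q$. Hence $|\lambda_j|\le\Lambda$ and $0\le\kappa_j\le\Lambda$. By the updates and (1),

$$\Big|\sum_{j\le J}N_j(\beta-\hat c_j)\Big|\le2\Lambda a_J,\qquad \sum_{j\le J}N_j(r_{(j)}-q)\le2\Lambda a_J .$$

The second inequality gives the query bound.

In inactive epochs, $\hat c_j$ is the true coverage. In active epochs, let $\xi_t$ indicate an audit. The true contribution of round $t$ to the coverage, minus its estimated contribution, is

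$$(1-\xi_t/\epsilon_j)\,\mathbf 1\{y_t\in S_t^\pi\}.$$

The coin $\xi_t$ is independent of the past, of $z_t$ and of $\pi$. These terms are therefore martingale differences, and they are bounded by $O(\ln T)$. Azuma's inequality finishes the proof. ∎

For a block learner $\mathcal B$, let $\bar s_j,\bar c_j,\bar r_j$ be the averages of $s^{\mathcal B}(t),c^{\mathcal B}(t),r^{\mathcal B}(t)$ over the rounds of epoch $j$. Put $\Delta_j=(\beta-\bar c_j)_++(\bar r_j-q)_+$.

**Lemma 1.** *For every block learner $\mathcal B$, valid or not, and every fixed stream, OCPP satisfies*
$$s_T\le\frac1T\sum_{t\le T}s^{\mathcal B}(t)+\frac\Lambda T\sum_{j\le J}N_j\Delta_j+\zeta_T .$$
*Here $\zeta_T\to0$ almost surely, and $\mathbb E|\zeta_T|\to0$ uniformly over streams.*

*Proof.* All $o(\cdot)$ terms in this proof are deterministic and uniform over streams. Let $s_{(j)}$ be the average size in epoch $j$, and put

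$$v_j=(\lambda_j,\kappa_j),\qquad g_j=(\beta-\hat c_j,\ r_{(j)}-q),\qquad L_j=s_{(j)}+\langle v_j,g_j\rangle .$$

Let $\mathbb E_j$ denote expectation given the earlier epochs. We claim that

$$\mathbb E_jL_j\le\bar s_j+\Lambda\Delta_j+o(1). \tag{2}$$

In step 1 of the algorithm, $L_j=\lambda_j\beta-\kappa_jq\le0$. In step 2, $L_j=K-\alpha\lambda_j-q\kappa_j\le0$. So consider an active epoch, where both prices lie in $[0,\Lambda]$.

Let $\ell_b$ be the cost function of block $b$. The weights are updated with the estimate $\epsilon_j^{-n_j}\ell_b\mathbf 1\{b\text{ is fully audited}\}$. This estimate is unbiased because the stream is fixed, and its values lie in an interval of length $R=j^{o(1)}$.

Exponential weights with rate $\gamma$, on $j$ loss vectors with entries in an interval of length $R$, has regret at most $\ln|\Pi_{n_j}|/\gamma+\gamma jR^2/8$ [20, Theorem 2.2]. With $\gamma=j^{-1/2}$ this is $o(j)$. Audits do not increase the size, and they change the expected coverage and query rate by at most $\epsilon_j$. Hence

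$$\mathbb E_jL_j\le\min_{\pi\in\Pi_{n_j}}\frac1j\sum_b\ell_b(\pi)+o(1).$$

Let $n$ be the horizon of $\mathcal B$. Tile a block with copies of $\mathcal B$ from a uniformly random offset, and output $\varnothing$ on the at most $2n$ remaining rounds. For large $j$, this is a mixture of policies in $\Pi_{n_j}$. Each starting position at which a copy fits is used with probability $1/n$. So the average cost of this mixture over the epoch is

$$\bar s_j+\lambda_j(\beta-\bar c_j)+\kappa_j(\bar r_j-q)+O(\Lambda n/n_j).$$

This proves (2).

Next, the updates give

$$|v_{j+1}|^2\le|v_j|^2+2\eta_j\langle v_j,g_j\rangle+2\eta_j^2/\epsilon_j^2 .$$

Multiply by $a_j/2$, sum over $j$, and apply (1):

$$\sum_{j\le J}N_j\langle v_j,g_j\rangle\ge-2\Lambda^2a_J-\sum_{j\le J}N_j\epsilon_j=-o(T).$$

Thus $\sum_jN_js_{(j)}\le\sum_jN_jL_j+o(T)$.

Finally, $\sum_{j\le J}N_j(L_j-\mathbb E_jL_j)$ is a martingale with increments $O(\Lambda N_j\ln T)$, and $\sum_jN_j^2\le N_JT$. By Azuma's inequality, its absolute value is at most $T^{3/4+o(1)}$ with probability at least $1-T^{-2}$. Together with (2) and the Borel–Cantelli lemma, this proves the lemma. ∎

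**Proof of Theorem 1(ii).** If $\mathcal B$ is $q$-valid, then every $\Delta_j$ is zero. Apply Lemma 1 along a minimising sequence for $\mathsf V_q(z)$. ∎

**Proof of Theorem 1(iii).** Fix $\delta>0$. We first find a block learner $\mathcal B$ such that, under $\mu$,

$$\mathbb E c^{\mathcal B}\ge\beta,\qquad \mathbb E r^{\mathcal B}\le q,\qquad \mathbb E s^{\mathcal B}\le V_q(\mu)+\delta .$$

Truncate a nearly optimal learner at a horizon where its size is near $V_q(\mu)$ and both constraints nearly hold. For each of the finitely many histories of actions and observed labels, its action probabilities are functions of $X_{1:t}$. Replace these by their conditional expectations given the first $k$ bits of each input. As $k\to\infty$ they converge in $L^1$, so the joint law of the stream and the actions converges in total variation. Take $k$ large and repair.

Let $f(t)=c^{\mathcal B}(t)-\mathbb E c^{\mathcal B}$ and $f_m(t)=\frac1m\sum_{i<m}f(t+i)$. Then

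$$N_j|\bar c_j-\mathbb E c^{\mathcal B}|\le2m+\sum_{t\in\text{epoch }j}|f_m(t)|.$$

By Birkhoff's theorem and $J=o(T)$, almost surely

$$\limsup_T\frac1T\sum_{j\le J}N_j|\bar c_j-\mathbb E c^{\mathcal B}|\le\mathbb E|f_m| .$$

The right side tends to zero as $m\to\infty$, by ergodicity. The same argument applies to $\bar r_j$, so $\sum_jN_j\Delta_j=o(T)$ almost surely.

Lemma 1 and Birkhoff's theorem now give $\limsup s_T\le V_q(\mu)+\delta$. Let $\delta\to0$. By Fatou's lemma, $\limsup\mathbb E s_T\le V_q(\mu)$. By (i), OCPP is itself admissible in the definition of $V_q(\mu)$, so $\liminf\mathbb E s_T\ge V_q(\mu)$. ∎

### A.2 Stationary Streams

Fix a stationary law and omit it from the notation.

**Lemma 2.**

*(a) If $\mathcal H\subseteq\mathcal H'$, then $\mathrm{Opt}(\mathcal H)\le\mathrm{Opt}(\mathcal H')+\frac K\alpha\mathbb E\,\mathrm{TV}(p_{\mathcal H},p_{\mathcal H'})$. In particular, $\mathrm{Opt}(\mathcal G_d)\uparrow\mathrm{Opt}(\mathcal G)$.*

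*(b) Every delay-$d$ learner has $\mathbb E s_T\ge\mathrm{Opt}(\mathcal G_d)-\frac K\alpha(\beta-\mathbb E c_T)_+$.*

*(c) For every querying learner there is a delay-$d$ learner with $s'_T\le s_T$ and $c'_T\ge c_T-d\,r_T$ on every stream. It is a block learner if the original is one.*

*Proof.* (a) Let $u$ be a feasible $\mathcal H'$-measurable rule. The rule $\mathbb E[u\mid\mathcal H]$ has the same size. Its coverage is

$$\mathbb E\langle u,p_{\mathcal H}\rangle\ge\mathbb E\langle u,p_{\mathcal H'}\rangle-\mathbb E\,\mathrm{TV}(p_{\mathcal H},p_{\mathcal H'}).$$

Repair it. The last claim follows because $p_{\mathcal G_d}\to p_{\mathcal G}$ in $L^1$, by reverse martingale convergence.

(b) Shift the inclusion probabilities of each round to time 0, and average them over $t\le T$. This gives a $\mathcal G_d$-measurable rule with size $\mathbb E s_T$ and coverage $\mathbb E c_T$. Repair it.

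(c) On round $t$, replay the querying learner with the same random seed. If it queries in $(t-d,t]$, stop at the first such query and output $\varnothing$. Otherwise output $S_t$. This uses only labels up to round $t-d$, and each query affects at most $d$ rounds. ∎

The next lemma is where finiteness of $\mathcal Y$ is essential. It says that all earlier labels together carry only $o(n)$ information about the next $n$ rounds, *including the inputs of those rounds*.

**Lemma 3.** *The limit $h=\lim A_n/n$ exists, and for all $k,n$,*
$$I_{k,n}:=I\big(Y_{(-k,0]};Z_{1:n}\mid X_{\le0}\big)\le e_n .$$

*Proof.* By stationarity, $H(Y_{(-k,0]}\mid X_{\le0})=A_k$. By the chain rule,

$$H(Y_{(-k,0]}\mid X_{\le n},Y_{1:n})=A_{k+n}-A_n .$$

So $I_{k,n}=A_k+A_n-A_{k+n}$. This is nonnegative, so $(A_n)$ is subadditive and $h$ exists by Fekete's lemma.

The mutual information $I_{k,n}$ is nondecreasing in $k$. Hence

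$$\sup_kI_{k,n}=\lim_{m\to\infty}\frac1m\sum_{i=0}^{m-1}I_{in,n}=\lim_{m\to\infty}\Big(A_n-\frac{A_{mn}}m\Big)=A_n-nh. \qquad∎$$

**Lemma 4.** *For every channel and all $m,n\ge1$,*
$$\sum_{i=1}^n I\big(Y_{\le-im};\,O_{(-m,0]}\ \big|\ X_{\le0},O_{(-im,-m]}\big)\le e_{nm}.$$

*Proof.* Let $W=Y_{(-k,0]}$, $P_i=O_{((i-1)m,im]}$ and $\mathcal H_i=\sigma(X_{\le im},P_1,\dots,P_{i-1})$. Since $\mathcal H_i\vee\sigma(P_i)\subseteq\mathcal H_{i+1}$, the conditional entropies of $W$ telescope:

$$\sum_{i\le n}I(W;P_i\mid\mathcal H_i)\le H(W\mid X_{\le0})-H(W\mid X_{\le nm},O_{1:nm})\le I_{k,nm}\le e_{nm}.$$

The middle inequality holds because $O_{1:nm}$ is independent of $(W,X_{\le nm})$ given $Y_{1:nm}$. Each $P_i$ takes finitely many values, so martingale convergence lets us take $k\to\infty$. Then shift the $i$th term back by $im$ rounds. ∎

**Proof of Theorem 2.** Let $G$ be the indicator of an event in $\mathcal G$, and fix $m\ge d$. For every $i$, $G$ is a function of $(X_{\le0},Y_{\le-im})$. So the $i$th term in Lemma 4 is at least

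$$I\big(G;O_{(-m,0]}\mid X_{\le0},O_{(-im,-m]}\big).$$

As $i\to\infty$, this converges to $I(G;O_{(-m,0]}\mid\mathcal F_m)$. Its average over $i\le n$ is at most $e_{nm}/n$, which tends to zero. Thus $G$ and $O_{(-m,0]}$ are independent given $\mathcal F_m$.

Given either $\mathcal F_m$ or $\mathcal F_m\vee\sigma(G)$, the conditional law of $O_{(-m,0]}$ is the image of the conditional law of $Y_{(-m,0]}$ under $C^{\otimes m}$. This linear map is injective, by identifiability. Therefore $G$ and $Y_{(-m,0]}$ are also independent given $\mathcal F_m$. It follows that

$$H(G\mid\mathcal F_d)\le H(G\mid\mathcal F_m)=H(G\mid\mathcal F_m,Y_{(-m,0]})\le H(G\mid X_{\le0},Y_{(-m,0]}).$$

The right side tends to zero as $m\to\infty$, because $G$ is a function of $Z_{\le0}$. Hence $H(G\mid\mathcal F_d)=0$. ∎

**Proof of Theorem 3.** The lower bound follows from Lemma 2(b) and (c) with $d=n$.

For the upper bounds, we first explain how to turn a rule into a learner. By martingale convergence, any $\mathcal F_1$-measurable rule can be approximated in $L^1$ by a function of a finite window of inputs and earlier channel outputs. A learner can apply this function on every round after a finite warm-up. For the erasure channel of rate $q$, the queries cost at most $q$ in coverage. After repair,

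$$V_q\le\mathrm{Opt}(\mathcal F_1)+Kq/\alpha. \tag{3}$$

Apply Lemma 4 to this channel with $m=1$. Replacing $O_0$ by $Y_0$ multiplies each term by $1/q$. So for some $i\le n$, the σ-fields

$$\mathcal H=\sigma(X_{\le0},O_{(-i,-1]}),\qquad \mathcal H'=\mathcal H\vee\sigma(Y_{\le-i})$$

satisfy $\mathbb E\,\mathrm{KL}(p_{\mathcal H'}\|p_{\mathcal H})\le e_n/(qn)$. We have $\mathcal H\subseteq\mathcal F_1$ and $\mathcal G_n\subseteq\mathcal H'$. Pinsker's inequality, Jensen's inequality and Lemma 2(a) give

$$\mathrm{Opt}(\mathcal F_1)\le\mathrm{Opt}(\mathcal G_n)+\frac K\alpha\sqrt{\frac{e_n}{2qn}}.$$

With (3), this is the stated upper bound.

It remains to treat $q=0$. By Theorem 2, for each $k$ there is a window rule with query rate $1/k$, coverage at least $\beta-2/k$ and size at most $\mathrm{Opt}(\mathcal G)+1/k$. Let $m_k\ge1$ be its window length. Run these rules in successive stages, with stage $k$ lasting $k(m_k+m_{k+1})$ rounds. The warm-up rounds have density zero, so $V_0\le\mathrm{Opt}(\mathcal G)$.

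Conversely, $V_0\ge\lim_{q\downarrow0}V_q\ge\mathrm{Opt}(\mathcal G_n)$ for every $n$. Lemma 2(a) completes the proof. ∎

**Proof of Corollary 1.** The window construction and Theorem 2 give $V_C\le\mathrm{Opt}(\mathcal F_1)\le\mathrm{Opt}(\mathcal G)$.

The channel can be realised so that it consults $Y_t$ only when an independent coin of bias $q_C$ lands heads. Treat those rounds as the queries in the proof of Lemma 2(c). Then Lemma 2(b) gives $V_C\ge\mathrm{Opt}(\mathcal G_d)-Kdq_C/\alpha$ for every $d$. Let $q_C\to0$, and then $d\to\infty$. ∎

### A.3 Individual Streams

**Proof of Theorem 4.** For a block learner, $s^{\mathcal B}$ is a continuous function of the stream. Therefore

$$\limsup_T\frac1T\sum_{t\le T}s^{\mathcal B}(t)=\max_{\mu\in\mathcal L(z)}\mathbb E_\mu s^{\mathcal B}. \tag{4}$$

Let $v=\sup_{\mu\in\mathcal L(z)}\int V_q\,dw_\mu$. The integrand is measurable, since by Theorem 1(iii) it is a pointwise limit of continuous functions on the ergodic laws.

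*The bound $\mathsf V_q(z)\ge v$.* A restarted $q$-valid learner is admissible under every ergodic $\nu$. So $\mathbb E_\nu s^{\mathcal B}\ge V_q(\nu)$. Integrate over $\nu$ and use (4).

*The bound $\mathsf V_q(z)\le v$.* We use OCPP as its own competitor. Let $\mathcal U_n$ be its first $n$ rounds, repaired to be $q$-valid. By Theorem 1(i), the repair changes the size by $o(1)$, uniformly over streams. Put $f_n(\mu)=\mathbb E_\mu s^{\mathcal U_n}$.

Each $f_n$ is continuous. By Theorem 1(iii) and bounded convergence, $f_n(\mu)\to\int V_q\,dw_\mu$ for every stationary $\mu$. Fix $\delta>0$. By compactness, there is a finite set $F$ of horizons such that $\min_{m\in F}f_m\le v+\delta$ on $\mathcal L(z)$.

Apply Lemma 1 with $\mathcal B=\mathcal U_m$ for each $m\in F$, and integrate over a stream with stationary law $\mu$. The error in that lemma is uniform over streams. So for one sufficiently large $n$,

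$$f_n(\mu)\le\min_{m\in F}f_m(\mu)+\delta\qquad\text{for all stationary }\mu.$$

By (4), the learner $\mathcal U_n$ shows that $\mathsf V_q(z)\le v+2\delta$.

*The sparse limit.* By Theorem 3, $V_q(\nu)\uparrow\mathrm{Opt}_\nu(\mathcal G)$ as $q\downarrow0$. Exchanging the suprema over $q$ and $\mu$, and using monotone convergence, gives $\mathsf V_q(z)\uparrow\mathsf R(z)$.

*The delayed limit.* Lemma 2(c) and repair give $\mathsf D_d(z)\le\mathsf V_q(z)+Kdq/\alpha$. Letting $q\to0$ shows that $\mathsf D_d(z)\le\mathsf R(z)$.

For the converse, choose valid delay-$d$ block learners $\mathcal B_d$ whose long-run size on $z$ is within $1/d$ of $\mathsf D_d(z)$. By Lemma 2(a) and (b), $\liminf_d\mathbb E_\nu s^{\mathcal B_d}\ge\mathrm{Opt}_\nu(\mathcal G)$ for every $\nu$. Fatou's lemma and (4) give $\liminf_d\mathsf D_d(z)\ge\mathsf R(z)$.

The last claim of the theorem follows from Theorem 1(ii). ∎

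### A.4 Vanishing Query Rates

**Proof of Theorem 5.** The inputs are constant. We define random words recursively. A level-0 word is one uniform label. A level-$(k+1)$ word is formed by concatenating $T_k$ independent level-$k$ words and writing the result twice. The numbers $T_k$ are chosen below. Let $l_k$ be the length of a level-$k$ word. Each of its letters is uniform, and its entropy is $2^{-k}l_k\ln K$.

Let $\mu_k$ be the law of a two-sided concatenation of independent level-$k$ words, shifted uniformly at random. This law is stationary and ergodic. Given the shift, $Y_t$ is uniform and independent of the learner's view unless an earlier round of the current word was queried. Hence, under $\mu_k$,

$$\mathbb E c_T\le\mathbb E s_T/K+l_k\,\mathbb E r_T. \tag{5}$$

Choose $T_k\ge(k+1)l_k$, larger than all earlier choices, such that under $\mu_k$:

- $l_k\,\mathbb E r_{T_k}\le1/(k+1)$;
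- the frequency in $[1,T_k]$ of each pattern of length at most $k$ is within $1/(k+1)$ of its probability, in $L^1$.

The first condition can be met by the hypothesis on the learner, and the second by ergodicity.

Under $\mu_{k+1}$, given the shift, any $T_k$ consecutive level-$k$ words are independent, because copies lie exactly $T_k$ words apart. So $\mu_{k+1}$ and $\mu_k$ agree on $[1,T_k]$. The laws therefore converge to a stationary $\mu$ that agrees with each $\mu_k$ on $[1,T_k]$. By the second condition, the limiting pattern frequencies under $\mu$ are constant, so $\mu$ is ergodic.

Counting the shift and the words that meet $[1,T_k]$ gives

$$H(Y_{1:T_k})\le\ln l_k+(T_k+2l_k)\,2^{-k}\ln K=o(T_k).$$

Thus $H(Y_0\mid Y_{<0})=0$. By iteration, $Y_0$ is almost surely a function of $Y_{\le-d}$ for every $d$. So $p_{\mathcal G}$ is a point mass, and Theorem 3 gives $V_0(\mu)=\beta$.

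Finally, (5) at $T=T_k$ also holds under $\mu$. It gives

$$\mathbb E s_{T_k}\ge K\Big(\mathbb E c_{T_k}-\frac1{k+1}\Big),$$

and hence $\limsup_T\mathbb E s_T\ge K\beta$. ∎
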